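# Exact and Near-Optimal Maximum Entropy Distribution Loading without the Filling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy distribution loader of Zhuang et al. prepares an approximate $n$-qubit state at a cost inversely proportional to the filling rate, which can be exponentially small. We give a fixed-structure circuit that prepares every maximum entropy state with polynomial constraints of degree at most $d$ exactly and with probability one. It has $\tilde O(nd^2)$ gates and polylogarithmic depth, whatever the multipliers. We prove that almost every such state needs $\Omega(nd^2/\log d)$ rotations when $2\le d\le 2^{n/3}$, although the family has only $d$ parameters. When an error $\epsilon$ is allowed, we reduce the cost to $\tilde O(d(n+\log(1/\epsilon)))$ Clifford+T gates with $\tilde O(\log(nd/\epsilon))$ ancillas. This gate count is also optimal up to logarithmic factors.

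*Introduction* – Many statistical models are specified by the expectations of a few observables $f_1,\dots,f_M$. The distribution of largest entropy with these expectations is proportional to $e^P$, where $P=\sum_k\lambda_kf_k$. A quantum algorithm that uses such a model needs the state

$$
|\psi\rangle=\sum_{x\in X}\psi(x)|x\rangle,\qquad \psi(x)=\frac{e^{P(x)}}{\mathcal N},\qquad X=\{0,\dots,N-1\},\quad N=2^n. \tag{1}
$$

We take the $f_k$ to be real polynomials of degree at most $d$, with $n\ge2$ and, without loss of generality, $1\le d<N$. Other constraints can be replaced by polynomial approximants, as in Ref. [1]. A uniform error $\delta$ in $P$ moves the state by at most $2(e^\delta-1)$.

Zhuang et al. [1] prepare this state with a circuit whose structure does not depend on $\lambda$. With amplitude amplification, their Theorem 1 gives total cost

$$
O\!\left(\frac{nMd}{\mathcal F}\log\frac1{\mathcal F\epsilon}\right),\qquad \mathcal F=\frac{1}{\sqrt N\max_x\psi(x)}. \tag{2}
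$$

The filling rate $\mathcal F$ approaches $2^{-n/2}$ for a narrow Gaussian. Other recent loaders also approximate the amplitudes by polynomials [2–5]. Conditional rotations and rejection sampling can avoid the filling rate, at a cost that grows with the precision [6–8]. The best exact construction we know for general $d$ uses $O(n^d)$ controlled rotations and postselection [9].

Here we determine the gate complexity of Eq. (1) up to logarithmic factors, both for exact preparation and over Clifford+T. Neither answer involves $\mathcal F$ or $\lambda$. Logarithms are binary, and $\tilde O(s)$ means $s\,\mathrm{polylog}(s)$.

*Exact maximum entropy distribution loader* – Our circuits consist of fixed Clifford+T gates and tunable rotations. Some rotations are *switches*, which act as either the identity or NOT. We call the others *continuous*. The loader has three steps.

First, we prepare an envelope $2^{-E(x)}\ge\psi(x)/4$ that is constant on $O(nd)$ intervals.

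Second, we write the gap between the envelope and the target as

$$
-\log\big(\gamma\psi(x)\big)-E(x)=\sum_{j=1}^{O(nd^2)}\omega_j\beta_j(x),\qquad \gamma=\sin\frac{\pi}{26}. \tag{3}
$$

The $\beta_j(x)$ are bits computed by integer arithmetic, and all the real weights $\omega_j$ are nonnegative. This identity is the main step. A rotation controlled by $\beta_j$ multiplies the amplitude by exactly $2^{-\omega_j\beta_j}$. Since no weight is negative, no normalization is lost, however much the monomials of $P$ cancel.

Finally, the resulting vector is exactly $\gamma|\psi\rangle$, and six rounds of amplitude amplification turn it into $|\psi\rangle$. This gives our main result. All proofs are in the Supplemental Material.

**Theorem 1 (Exact Maximum Entropy Distribution Loader).** *For all $n$ and $d$, there is a fixed-structure circuit with $O(nd^2)$ continuous rotations that prepares Eq. (1) exactly and deterministically for every real polynomial $P$ of degree at most $d$. It can be chosen to have any one of the following:*

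*(a) $\tilde O(nd^2)$ gates and ancillas, and depth $O(\log(2d)\log(nd))$;*

*(b) $\mathrm{poly}(n,d)$ gates and ancillas, and depth $O(\log(nd))$;*

*(c) $\mathrm{poly}(n,d)$ gates and $O(\log(nd))$ ancillas.*

*For rational $P$, the switch settings and the angles, to $b$ bits, are computable in time polynomial in $n$, $d$, $b$ and the bit length of $P$.*

In particular, one circuit with $\tilde O(n)$ gates and depth $O(\log n)$ prepares the Gaussian of any mean and width without error.

*Loader at finite precision* – Fault-tolerant hardware has a discrete gate set, so some error is unavoidable there. Allowing it saves a factor of $d$. We keep the envelope and evaluate $P$ by interpolation at nodes chosen where $\psi$ is not negligible. The working precision then does not depend on the size of the coefficients.

**Theorem 2 (Clifford+T Maximum Entropy Distribution Loader).** *For all $n$, $d$ and $0<\epsilon<1/2$, there is a fixed-structure circuit that deterministically prepares Eq. (1) within distance $\epsilon$ for every real $P$ of degree at most $d$. It consists of $\tilde O(d(n+\log(1/\epsilon)))$ Clifford+T gates and switches, and uses $\tilde O(\log(nd/\epsilon))$ ancillas. For rational $P$, the switch settings are computable in polynomial time.*

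Compared with Eq. (2), the factors $M$ and $1/\mathcal F$ are gone, and the product of $n$ and $\log(1/\epsilon)$ has become a sum.

*Optimality* – Counting parameters shows only that $d$ rotations are needed. A stronger obstruction comes from tensor powers. For a circuit with $G$ rotations, the $h$-th tensor powers of its outputs span at most $(h+1)^G$ dimensions. For the states (1), they span $2^{\Omega(nd^2)}$ dimensions already at $h=\mathrm{poly}(d)$.

**Theorem 3 (Optimality of the Loaders).** *Let $n$ be sufficiently large, $2\le d\le2^{n/3}$, and $P=\sum_{k=1}^d\lambda_kx^k$.*

*(a) For almost every $\lambda$, exact preparation needs $\Omega(nd^2/\log d)$ continuous rotations. This holds even if the circuit depends on $\lambda$ and uses unlimited Clifford+T gates, ancillas, measurements and postselection.*

*(b) For some $\lambda$, exact unitary preparation needs depth $\Omega(\log(nd))$.*

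*(c) For each $\epsilon\le1/12$ and some $\lambda$, every unitary Clifford+T circuit with $G$ gates and error $\epsilon$ satisfies $G\log(n+G)=\Omega(d(n+\log(1/\epsilon)))$.*

*(d) Suppose a fixed-structure circuit with $G$ gates reaches error $1/12$ for all $\lambda$, and each tunable angle, including the switches, is $\pm$ one of $r$ parameters. Then $r\log(2G)=\Omega(nd)$. If $d=r=2$, then $G=\Omega(2^{n/2})$.*

Thus the rotation count of Theorem 1 is optimal within a factor $O(\log d)$, and the depth in Theorem 1(b) is optimal. The gate counts in Theorems 1(a) and 2 are optimal up to logarithmic factors.

Our loaders give up one feature of Ref. [1], whose circuit has only $M$ independent angles. Part (d) shows that this is necessary: with $O(d)$ independent angles, the worst-case size is exponential in $n$.

*Conclusion* – The filling rate is not part of the complexity of univariate maximum entropy states with polynomial constraints. Up to logarithmic factors, they cost $nd^2$ gates exactly and $d(n+\log(1/\epsilon))$ Clifford+T gates approximately. We have not closed the factor $\log d$ in the rotation count. We also do not know whether the size, depth and ancilla bounds of Theorem 1 can be attained by a single circuit.

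---

# Supplemental Material

## 1. Related works

### A. Works on preparing distributions

The singular value transformation loaders [1, 2] pay for the inverse filling rate and for the degree of a polynomial approximating the amplitudes. Claudon et al. [3] reduce the depth per unit of that degree to $O(\log n)$. Liu et al. [4] give deterministic Clifford+T circuits for polynomial amplitudes. Applying either method to $e^P$ requires an approximant whose degree depends on $\lambda$ and $\epsilon$. Dixit and Nagy [5] load a fixed analytic function with error $2^{-\Omega(n)}$ in depth $O(\sqrt{n\log n})$, using superpolynomially many ancillas.

Approximate loading at polynomial cost, without the filling rate, is already possible with conditional rotations or quantum rejection sampling [6–8]. We use the rejection sampling framework of Ref. [7]. The dyadic envelope is classical [11], and Ref. [8] uses it coherently for log-concave distributions. The inequality test in Sec. 3 is from Ref. [12]. Absorbing the amplification constant into the loaded function appears in Ref. [5, Remark 3.1].

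The closest exact construction is that of Kuklinski et al. [9]. It expands $P$ in the bits of $x$ and uses one controlled rotation per monomial. Iiyama [10] earlier used one rotation per bit of a digitized logarithm. Equation (3) makes this idea exact for arbitrary real coefficients, with $O(nd^2)$ bits and constant success amplitude. It rests on Lemma 7, a constructive form of Carathéodory's theorem for the cone dual to the cyclic polytope [13].

### B. Works on lower bounds

Jia and Wolf [14] bound exact circuit size by the transcendence degree of the amplitudes. For Eq. (1) that degree is at most $d$. Our dimension count adapts the method of Shoup and Smolensky [15] from algebraic complexity. The congruence argument in Lemma 10(a) is a version of Linnik's [16]. Parts (b)–(d) of Theorem 3 use standard light-cone and packing arguments.

## 2. Preparing Maximum Entropy Distributions Exactly

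**Definition 4 (Fixed-structure preparation).** A circuit consists of Clifford+T gates and one-qubit Pauli rotations $e^{-i\theta\sigma}$, with no connectivity restriction. It has *fixed structure* if only its angles depend on the target. It prepares $|\psi\rangle$ within distance $\epsilon$ if it maps $|0\rangle|0\rangle$ to within Euclidean distance $\epsilon$ of $|\psi\rangle|0\rangle$, up to a global phase. The *accepted part* of a state is the data vector obtained by projecting all ancillas onto zero.

Switches let a fixed circuit read a classical bit string, which we call its *program*. A bit is loaded onto a scratch qubit, used as a control, and unloaded.

### A. Arithmetic and amplification

We use the following standard facts. Boolean circuits have fan-in two.

**(F1)** A Boolean circuit of size $s$ and depth $D$ can be evaluated reversibly, with clean workspace, using $O(s)$ gates and ancillas in depth $O(D+\log s)$ [17]. Alternatively, each output bit can be evaluated with $O(D)$ ancillas and $2^{O(D)}$ gates, by recursively computing and uncomputing the inputs of each gate. Toffoli and controlled-Hadamard gates have exact Clifford+T circuits.

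**(F2)** Addition, comparison and multiplication of $s$-bit integers have Boolean circuits of size $\tilde O(s)$ and depth $O(\log s)$. A sum of $K$ such integers has size $\tilde O(Ks)$ and depth $O(\log(Ks))$ [18]. A product of $s$ such integers has size $\mathrm{poly}(s)$ and depth $O(\log s)$ [19].

**(F3)** The functions $2^y$ and $\log y$ on $[1,2]$ can be evaluated to $s$ bits by Boolean circuits of size $\tilde O(s)$ [20].

**(F4)** Suppose the accepted part of $A|0\rangle$ is $\sin\vartheta\,|\phi\rangle$, with $|\phi\rangle$ a unit vector. Six rounds of amplitude amplification give accepted part $\sin(13\vartheta)|\phi\rangle$. In total they use $13$ calls to $A$ or $A^\dagger$ and $12$ reflections about all-zero strings [21].

We also need arithmetic with little workspace. The adder below follows the recursion of Ref. [22].

**Lemma 5 (Arithmetic with few ancillas).** *Each of the following operations on an $n$-bit register, and its controlled version, takes $\tilde O(n)$ gates and $O(\log n)$ ancillas: counting leading zeros, comparing with a programmed constant, adding a programmed constant modulo $2^n$, and shifting cyclically by an amount held in a counter.*

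*Proof.* Start a counter at zero and scan the bits in order. At step $i=0,1,\dots$, exchange the counter values $i$ and $i+1$ if the current bit is zero. This counts leading zeros. Trailing zeros and trailing ones are counted in the same way.

To compare $x$ with $c$, count the leading zeros of $x\oplus c$, copy the bit of $x$ at the first differing position, and uncompute the counter.

To increment, count the trailing ones, say $t$, and flip positions $0,\dots,\min(t,n-1)$. The result has exactly $t$ trailing zeros, which lets us erase the counter.

To add $c$, compute the carry out of the lower half by a comparison. Increment the upper half if there is a carry, and erase the carry. Then recursively add the two halves of $c$ to the two halves of the register, discarding overflow. Each of the $O(\log n)$ levels costs $\tilde O(n)$.

A cyclic shift takes $O(n)$ controlled swaps for each bit of the counter. ∎

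In particular, a reflection about the all-zero string on $w$ qubits takes $\tilde O(w)$ gates. It can be done with $O(\log w)$ ancillas by counting leading zeros, or in depth $O(\log w)$ by an AND tree.

### B. Prepare the envelope

**Lemma 6 (Exact dyadic envelope).** *Let $\psi$ be a positive unit vector that is monotone on each of at most $m$ intervals partitioning $X$. Put $J=m(n+1)$ and $\kappa=\lceil\log(16J)\rceil$. There is a function $E:X\to\frac12\mathbb Z$ with*

$$
0\le E(x)\le\frac{n+\kappa}2,\qquad 2^{-E(x)}\ge\frac{\psi(x)}4, \tag{S1}
$$

*and a fixed circuit $V$ of Clifford+T gates and switches such that $V|0\rangle$ has accepted part $\sum_x2^{-E(x)}|x\rangle$. Both $V$ and the evaluation of $E$ take $\tilde O(mn)$ gates, with either depth $O(\log(mn))$ or $O(\log(mn))$ ancillas.*

*Proof.* **Envelope.** Number the points of each interval $I$ by $y=1,\dots,|I|$, starting at the endpoint $a_I$ where $\psi$ is largest. Thus $x=a_I+s_I(y-1)$ with $s_I=\pm1$. For $2^\ell\le|I|$, let the block $B=(I,\ell)$ consist of the points of $I$ with $2^\ell\le y<2^{\ell+1}$. There are at most $J$ blocks. Let $\psi_B$ be the value at $y=2^\ell$, which is the maximum on $B$.

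Monotonicity gives

$$
2^\ell\psi_B^2\le2\sum_{2^{\ell-1}<y\le2^\ell}\psi\big(a_I+s_I(y-1)\big)^2 .
$$

These ranges are disjoint, so the numbers $\nu_B=2^\ell\psi_B^2+1/J$ sum to at most $3$. Choose integers $k_B$ with

$$
\nu_B/16\le2^{-k_B}\le\nu_B/4. \tag{S2}
$$

Then $1\le k_B\le\kappa$ and $\sum_B2^{-k_B}<1$. By Kraft's inequality, there are prefix-free codewords of lengths $k_B$. Setting $E=(k_B+\ell)/2$ on $B$ gives Eq. (S1).

**Circuit.** Give each pair $(I,\ell)$ a nonzero label of $O(\log J)$ bits. Use a label register, a $\kappa$-qubit seed and the data register.

1. Apply Hadamards to the seed. If the codeword of $B$ is a prefix of the seed, XOR the label of $B$ into the label register.
2. Controlled on label $B$, XOR its codeword into the first $k_B$ seed qubits and apply Hadamards to the others. This branch now has seed zero and amplitude $2^{-k_B/2}$.
3. Controlled on label $(I,\ell)$, apply Hadamards to data bits $0,\dots,\ell-1$, and flip bit $\ell$ if $\ell<n$. Then apply $y\mapsto a_I+s_I(y-1)\bmod N$.
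4. XOR the label of the block containing the data value into the label register.

After step 3, branch $B$ holds a uniform superposition of $2^\ell$ distinct residues, including all points of $B$. Step 4 clears its label exactly when $x\in B$. The branch with no codeword ends with a nonzero label. Hence the accepted amplitude at $x$ is $2^{-(k_B+\ell)/2}$.

**Complexity.** The codeword table has at most $J$ entries of $O(\log J)$ bits. The interval table has at most $m$ entries of $O(n)$ bits. Program bits disable unused entries. The affine map is a conditional bit complement followed by addition of a constant. The block of $x$, and hence $E(x)$, is found by $O(m)$ comparisons, subtractions and leading-zero counts.

Processing all entries in parallel takes $\tilde O(mn)$ gates and depth $O(\log J)$ by (F1) and (F2). The addition is made in place by computing the sum in a fresh register and erasing the input by subtraction. Processing the entries one at a time with Lemma 5 takes $\tilde O(mn)$ gates and $O(\log J)$ ancillas. ∎

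For the state (1) we take $m=d$, since $P'$ changes sign at most $d-1$ times.

### C. Implement a positive combination of bits

**Lemma 7 (Positive decomposition on the grid).** *Let $Q$ be a real polynomial of degree at most $d<N$ with $\min_XQ=0$. There are $c_i\ge0$ and multisets $A_i$ of at most $d$ points of $X$ such that*

$$
Q(x)=\sum_{i=1}^dc_i\prod_{a\in A_i}|x-a|\qquad(x\in X). \tag{S3}
$$

*Proof.* Suppose $Q\ne0$. Let $\rho_1,\dots,\rho_t$ be its roots in the real interval $[0,N-1]$, with multiplicity. Then $Q=g\prod_j(x-\rho_j)$, where $g$ has a constant nonzero sign $s$ on that interval. Put

$$
q(x)=s\prod_j\big(x-\lfloor\rho_j\rfloor\big).
$$

For an integer $x$, the number $x-\lfloor\rho\rfloor$ is either zero or has the same nonzero sign as $x-\rho$. So at every $x\in X$ with $q(x)\ne0$, the values $q(x)$ and $Q(x)$ have the same nonzero sign, and both are positive. It follows that $q=\prod_j|x-\lfloor\rho_j\rfloor|$ on $X$, and that $q$ vanishes at every zero of $Q$ in $X$.

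Since $t<N$, some $x\in X$ has $q(x)\neq0$. Let $c$ be the minimum of $Q/q$ over such points. Then $Q-cq$ has degree at most $d$ and is nonnegative on $X$. It keeps all the zeros of $Q$ in $X$ and gains at least one more.

Repeat with $Q-cq$. We start with at least one zero, so after at most $d$ steps the remainder has $d+1$ zeros and vanishes identically. ∎

From now on, let

$$
Q=\max_XP-P,\qquad Z=\sum_{x\in X}e^{-2Q(x)}\in[1,N],
$$

$$
\Phi=-\log(\gamma\psi)=\frac Q{\ln2}+\frac12\log Z-\log\gamma. \tag{S4}
$$

Put $E^*=n+\kappa=O(n)$. Since $\gamma<1/8$, Eq. (S1) implies

$$
E(x)\le\min\{\Phi(x),E^*\}-1. \tag{S5}
$$

The next lemma uses this slack to subtract $E$ without creating a negative weight.

**Lemma 8 (Positive combination of bits).** *There are $O(nd^2)$ weights $\omega_j\ge0$ and functions $\beta_j:X\to\{0,1\}$ with $\Phi-E=\sum_j\omega_j\beta_j$. A Boolean circuit depending only on $n$ and $d$ computes all the $\beta_j(x)$ from $x$ and a program. It can have size $\tilde O(nd^2)$ and depth $O(\log(2d)\log(nd))$, or polynomial size and depth $O(\log(nd))$.*

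*Proof.* Each product in Eq. (S3) is an integer less than $2^{nd}$. Expand these integers in binary, and add one constant bit for the positive constant in Eq. (S4). With $K=nd^2+1$, we obtain

$$
\Phi(x)=\sum_{j=1}^Kw_jb_j(x),\qquad w_j\ge0,\quad b_j(x)\in\{0,1\}.
$$

Let $\eta$ be the largest power of two not exceeding $1/(2K)$. Choose nonnegative multiples $u_j$ of $\eta$ with

$$
0\le\min\{w_j,E^*\}-u_j\le2\eta, \tag{S6}
$$

and put $U=\sum_ju_jb_j$. By Eq. (S5),

$$
U\ge\sum_j\min\{w_j,E^*\}\,b_j-1\ge\min\{\Phi,E^*\}-1\ge E .
$$

Both $U$ and $E$ are multiples of $\eta$. Therefore $(U-E)/\eta$ is an integer between $0$ and $KE^*/\eta$. Call its $O(\log(nd))$ binary digits $b'_i(x)$. Then

$$
\Phi-E=\sum_j(w_j-u_j)\,b_j+\sum_i\eta2^i\,b'_i,
$$

and all the weights are nonnegative.

The program holds the multisets $A_i$, the numbers $u_j$ and the tables for $E$. Unused factors are set to $1$. By (F2), a balanced multiplication tree computes each of the $d$ products in size $\tilde O(nd)$ and depth $O(\log(2d)\log(nd))$. The iterated multiplier of (F2) does so in polynomial size and depth $O(\log(nd))$. Computing $U-E$ adds size $\tilde O(K)$ and depth $O(\log K)$. ∎

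### D. Exact Maximum Entropy Distribution Loader

**Proof of Theorem 1.**

**Correctness.** Apply $V$ from Lemma 6. Using separate ancillas, compute the bits $\beta_j(x)$. Controlled on $\beta_j$, apply $e^{-i\theta_j\sigma_y}$ to a fresh flag qubit, where

$$
\theta_j=\arccos2^{-\omega_j}.
$$

Then uncompute the bits. Call the whole circuit $A$. The accepted part of $A|0\rangle$ is

$$
\sum_x2^{-E(x)}\prod_j2^{-\omega_j\beta_j(x)}|x\rangle=\sum_x2^{-\Phi(x)}|x\rangle=\gamma|\psi\rangle .
$$

By (F4) with $\vartheta=\pi/26$, six rounds produce exactly $|\psi\rangle|0\rangle$. Only the program and the angles $\theta_j$ depend on $P$.

**Complexity.** A controlled rotation consists of two rotations and two CNOTs, so there are $O(nd^2)$ continuous rotations. Parts (a) and (b) follow from (F1), the parallel form of Lemma 6 and the two forms of Lemma 8.

For part (c), use the form of Lemma 6 with few ancillas. Compute, use and uncompute the $\beta_j$ one at a time. By (F1) and the shallow form of Lemma 8, each takes $\mathrm{poly}(n,d)$ gates and $O(\log(nd))$ ancillas.

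Replace the flags by a single flag and a counter, as in Ref. [23]. After each rotation, increment the counter if the flag is $1$. A counter of $O(\log(nd))$ bits never overflows. Its final value is zero exactly when the flag was zero after every rotation, so the accepted part is unchanged.

**Classical computation.** Let $P$ be rational. Sturm sequences and bisection find the integer parts and multiplicities of the roots of a rational polynomial in polynomial time. They also find the extrema of a rational function over the integers of an interval: it suffices to test the endpoints and the integers adjacent to its poles and critical points.

This gives the monotone intervals, $Q$, and each step of Lemma 7. Such a step multiplies the common denominator of the remainder by an integer less than $N^d$. The values of the remainder on $X$ stay between $0$ and $Q$. Hence all bit lengths remain polynomial.

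To approximate $Z$ within $O(2^{-b})$, discard the points with $Q>n+b$. The remaining points form at most $d$ intervals. On them, replace $e^{-2Q}$ by its Taylor polynomial in $Q$ of degree $O(n+b)$, which has error at most $2^{-n-b}$. Sum this polynomial exactly with the power-sum formulas.

We can therefore approximate $\nu_B$ and $w_j$ to any requested precision. The slack in Eqs. (S2) and (S6) allows $k_B$ and $u_j$ to be chosen from such approximations. Finally, $2b+O(1)$ fractional bits of $\omega_j$ give $\theta_j$ within $2^{-b}$. ∎

## 3. Preparing Maximum Entropy Distributions at Finite Precision

**Proof of Theorem 2.** Let $b=\lceil\log(1/\epsilon)\rceil+C$ for a sufficiently large constant $C$. We keep $V$ and approximate

$$
a(x)=2^{E(x)-\Phi(x)}\in(0,1/2].
$$

**Step 1. Choose the nodes.** Put $\tau=E^*+b$ and $X_\tau=\{x\in X:Q(x)\le\tau\}$. This set is a union of at most $d$ intervals. Outside it, $a(x)\le2^{-b}$, and we output zero. Inside it, $3\le\Phi=O(\tau)$ by Eq. (S4).

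If $|X_\tau|\le d+1$, take all its points as nodes. Otherwise choose distinct nodes $z_0,\dots,z_d\in X_\tau$ whose Lagrange polynomials satisfy

$$
|L_i(x)|\le2\qquad(x\in X_\tau). \tag{S7}
$$

Such nodes are found by the determinant exchange argument of Ref. [24]. If $|L_i(x)|>2$, replacing $z_i$ by $x$ multiplies the absolute Vandermonde determinant by $|L_i(x)|$. This determinant lies between $1$ and $N^{d(d+1)/2}$, so there are $O(nd^2)$ exchanges. Each is found in polynomial time as in Sec. 2D.

**Step 2. Evaluate the exponent.** At a node, read $\Phi$ from the program. At any other point of $X_\tau$, use $\Phi(x)=\sum_i\Phi(z_i)L_i(x)$, with

$$
\Phi(z_i)L_i(x)=\pm2^{\,g_i+W(x)-\log|x-z_i|}, \tag{S8}
$$

$$
W(x)=\sum_j\log|x-z_j|,\qquad g_i=\log\Phi(z_i)-\sum_{j\ne i}\log|z_i-z_j|.
$$

The sign in Eq. (S8) is a programmed sign times $\prod_{j\ne i}\operatorname{sgn}(x-z_j)$. The $g_i$ are also programmed.

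All these logarithms have magnitude $O(nd+\log\tau)$. Store them with $b'$ fractional bits. The exponent in Eq. (S8) then has error $O(d2^{-b'})$. By Eq. (S7) each term has magnitude $O(\tau)$, so the sum has error $O(d^2\tau2^{-b'})$. This is at most $2^{-b}$ for

$$
b'=b+O(\log(d\tau))=O(\log(nd/\epsilon)).
$$

One more exponentiation gives $\tilde a(x)\in[0,1]\cap2^{-b}\mathbb Z$ with $|\tilde a(x)-a(x)|=O(2^{-b})$ on all of $X$.

**Step 3. Transfer the value to an amplitude.** Prepare a uniform superposition of $b$-bit integers $u$, and set a flag if $u\ge2^b\tilde a(x)$. Apply Hadamards to $u$ again, and uncompute the arithmetic. This multiplies the accepted amplitude by $\tilde a(x)$. Then perform six rounds of amplification.

**Error analysis.** Since $\sum_x4^{-E(x)}\le1$, the accepted vector before amplification is within $O(2^{-b})$ of $\gamma|\psi\rangle$. As $\gamma$ is a constant, its direction is within $O(2^{-b})$ of $|\psi\rangle$, and its angle in (F4) is $\pi/26+O(2^{-b})$. The full output is therefore within $O(2^{-b})$ of $|\psi\rangle|0\rangle$. This is at most $\epsilon$ for large $C$.

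**Complexity.** Testing whether $x$ lies in $X_\tau$ or is a node takes $O(d)$ comparisons. The interpolation circuit runs on every input, and its result is ignored where it is not needed.

For each node, Lemma 5 extracts the sign, binary exponent and leading $b'$ bits of $x-z_i$. We subtract in place with one extra sign bit, take the absolute value, count leading zeros, shift, copy, and reverse these operations. This takes $\tilde O(n+b')$ gates and $O(b')$ ancillas.

A first pass over the nodes accumulates $W(x)$ and the product of the signs. A second pass accumulates the terms (S8). Each summand is uncomputed once it has been added. By (F1) and (F3), its logarithm and exponential take $\tilde O(b')$ gates and reusable ancillas.

Together with Lemma 6, the total is $\tilde O(d(n+b'))$ gates and $\tilde O(b')$ ancillas. Since $\log d<n$, these are the stated bounds. ∎

## 4. Lower Bounds for Distribution Loading

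### A. Tensor powers

For arbitrary real constraints $f=(f_1,\dots,f_M)$ on $X$, define

$$
S_h=\{f(x_1)+\dots+f(x_h):x_1,\dots,x_h\in X\}\subset\mathbb R^M .
$$

**Lemma 9 (Rotations and sums of constraints).** *For almost every $\lambda\in\mathbb R^M$, every exact preparation with $G$ continuous rotations satisfies $(h+1)^G\ge|S_h|$ for all $h$. Ancillas, adaptive measurements and postselection are allowed, and the ancillas need not return to zero.*

*Proof.* Measure all ancillas at the end, and fix a successful branch of nonzero probability. This branch is a finite sequence of Clifford+T gates, basis projections and rotations. Ignoring the angles, there are countably many such sequences. Fix one, with $G$ rotations, and fix $h$.

The unnormalized output $|\phi(\theta)\rangle$ is homogeneous linear in each pair $(\cos\theta_j,\sin\theta_j)$. Hence

$$
|\phi(\theta)\rangle^{\otimes h}=\sum_{e\in\{0,\dots,h\}^G}\ \prod_j\cos^{e_j}\theta_j\,\sin^{h-e_j}\theta_j\ |v_e\rangle
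$$

for vectors $|v_e\rangle$ independent of $\theta$. Their span $\mathcal V$ has dimension at most $(h+1)^G$.

For the target, put $|\varphi_\lambda\rangle=\sum_xe^{\lambda\cdot f(x)}|x\rangle$. Then

$$
|\varphi_\lambda\rangle^{\otimes h}=\sum_{s\in S_h}e^{\lambda\cdot s}|\chi_s\rangle,\qquad |\chi_s\rangle=\sum_{\sum_if(x_i)=s}|x_1,\dots,x_h\rangle .
$$

The $|\chi_s\rangle$ are nonzero and orthogonal. If $(h+1)^G<|S_h|$, their span contains a nonzero vector $|u\rangle$ orthogonal to $\mathcal V$. Every $\lambda$ prepared by this sequence then satisfies

$$
\sum_{s\in S_h}\langle u|\chi_s\rangle e^{\lambda\cdot s}=0 .
$$

Distinct exponentials are linearly independent, so the left side is a nonzero real-analytic function of $\lambda$. Its zero set has measure zero. A countable union over the sequences and over $h$ finishes the proof. ∎

### B. Counting power sums

**Lemma 10 (Many distinct power sums).** *Let $f(x)=(x,\dots,x^d)$ with $d\ge2$.*

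*(a) If $n\ge2d\log(2d)$ and $r=\lfloor d/2\rfloor$, then $\log|S_{r^2}|\ge nr^2/8$.*

*(b) If $N\ge8d^2$ and $h=16nd^2(d+2)$, then $\log|S_h|\ge\frac{d^2}8\log\frac N{8d^2}$.*

*Proof.* **(a)** Take a prime $d<p\le2d$, and put $t=\lfloor n/(2r\log p)\rfloor\ge2$. For $0\le j<r$ and $1\le i\le r$, choose

$$
x_{ji}=p^{jt}y_{ji},\qquad0\le y_{ji}<p^{rt},\qquad y_{ji}\equiv i\pmod p .
$$

These $r^2$ integers are less than $p^{2rt}\le N$. We claim that their power sums of orders $k=r+1,\dots,2r$ determine them.

Modulo $p^{rt}$, only the terms with $j=0$ contribute. If two choices $y,y'$ for this level give the same sums, then

$$
\sum_iA_{ki}(y_i-y'_i)\equiv0\pmod{p^{rt}},\qquad A_{ki}=\sum_{l=0}^{k-1}y_i^l(y_i')^{k-1-l}\equiv k\,i^{k-1}\pmod p .
$$

Modulo $p$, the matrix $A$ is a Vandermonde matrix with distinct nodes and nonzero row and column factors. It is therefore invertible modulo $p^{rt}$, and $y=y'$. Subtract level $0$, divide the $k$-th sum by $p^{tk}$, and repeat. This proves the claim.

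Each $y_{ji}$ has $p^{rt-1}$ possible values. Since $rt-1\ge rt/2$ and $t\ge n/(4r\log p)$,

$$
\log|S_{r^2}|\ge r^2(rt-1)\log p\ge nr^2/8 .
$$

**(b)** Put $v(x)=(1,x,\dots,x^d)$. Let $\mathcal C_R$ be the convex hull of $\pm v(x)$ over real $x\in[0,R]$. Let $\mathcal D_R$ be the same hull over integer $x\in[0,R]$. Since $\mathcal C_R=\operatorname{diag}(1,R,\dots,R^d)\,\mathcal C_1$,

$$
\operatorname{vol}\mathcal C_R=R^{d(d+1)/2}\operatorname{vol}\mathcal C_1>0. \tag{S9}
$$

Let $R\ge8d^2$ and $R'=(1-1/(8d^2))R$. Every point of $[0,R]$ is within $R/(4d^2)$ of an integer in $[0,R']$. For a polynomial $g$ of degree at most $d$, Markov's inequality states that $\max_{[0,R]}|g'|\le(2d^2/R)\max_{[0,R]}|g|$. Together these give

$$
\max_{[0,R]}|g|\le2\max_{[0,R']\cap\mathbb Z}|g| .
$$

The two maxima are the support functions of $\mathcal C_R$ and $\mathcal D_{R'}$ at the coefficient vector of $g$. Hence $\mathcal C_R\subseteq2\mathcal D_{R'}$.

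By Carathéodory's theorem, every point of $(d+2)\mathcal C_R$ has the form

$$
\sum_{i=1}^{d+2}\pm\alpha_iv(x_i),\qquad \alpha_i\ge0,\quad\sum_i\alpha_i=2(d+2),\quad x_i\in[0,R']\cap\mathbb Z .
$$

Split each $\alpha_i$ into its integer and fractional parts. The point becomes a signed sum of at most $2(d+2)$ vectors $v(x_i)$, plus a remainder in $(d+2)\mathcal C_{R'}$.

Start at $R=N$ and repeat on the remainder until $R<8d^2$. This takes at most $8nd^2$ steps, and all the $x_i$ lie in $X$. Thus $(d+2)\mathcal C_N$ is covered by translates of $(d+2)\mathcal C_{8d^2}$ by signed sums of at most $h$ vectors $v(x)$ with $x\in X$.

The first coordinate of such a sum has at most $2h+1$ values. After padding with $x=0$, its other coordinates form an element of $S_h-S_h$. Since $|S_h|\ge h+1$, there are at most $(2h+1)|S_h|^2\le|S_h|^4$ translates. Equation (S9) now gives

$$
|S_h|^4\ge\big(N/8d^2\big)^{d(d+1)/2}. \qquad\text{∎}
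$$

### C. Optimality of the loaders

**Proof of Theorem 3.**

**(a)** If $n\ge2d\log(2d)$, use Lemma 10(a). Otherwise use Lemma 10(b), where now $h=\mathrm{poly}(d)$ and $\log(N/8d^2)\ge n/3-3$. In both cases $\log|S_h|=\Omega(nd^2)$ and $\log(h+1)=O(\log d)$. Lemma 9 gives the claim.

**(b)** Suppose every target can be prepared in depth $D$. For $P=\Lambda x(x-N+1)$ with large $\Lambda$, the target is close to $(|0^n\rangle+|1^n\rangle)/\sqrt2$, so every pair of data qubits is correlated. Their backward light cones must then intersect. One cone meets the cones of at most $4^D$ output qubits, so $4^D\ge n$.

Moreover, the backward cone of the data register contains at most $n2^D$ gates. Deleting all other gates leaves the data state unchanged. By part (a), $2^D=\Omega(d^2/\log d)$. Hence $D=\Omega(\log(nd))$.

**(c)** We construct two packings. For nonnegative unit vectors, allowing a global phase does not reduce distances.

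Let $s=\lfloor d/2\rfloor$ and $t=\lfloor s/2\rfloor+1$. Greedy selection gives at least

$$
\binom Ns\Big/\left[\binom st\binom{N-t}{s-t}\right]\ge2^{-s}(N/s)^t=2^{\Omega(nd)}
$$

subsets of $X$ of size $s$ whose pairwise intersections have size at most $s/2$. The uniform superpositions on these sets are at mutual distance at least $1$. The superposition on $A$ is the limit of the targets with $P=-\Lambda\prod_{a\in A}(x-a)^2$ as $\Lambda\to\infty$. So there are $2^{\Omega(nd)}$ targets at mutual distance at least $0.9$.

Next, every nonnegative unit vector supported on $\{0,\dots,d-1\}$ is a limit of targets. For positive entries, take $P=P_0-\Lambda\prod_{j=0}^{d-1}(x-j)$, where $P_0$ interpolates their logarithms. The first $d-1$ entries of these vectors fill an orthant of the unit ball. By volume, there is a $3\epsilon$-separated set of at least $(6\epsilon)^{-(d-1)}$ of them. So there are as many targets at mutual distance greater than $2\epsilon$.

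Distinct targets in either packing need distinct circuits. Up to relabeling ancillas, there are $(n+G)^{O(G)}$ Clifford+T circuits with at most $G$ gates. The larger packing gives the claim.

**(d)** Changing each parameter by at most $\delta$ moves the output by at most $G\delta$. The outputs for the first packing in (c) are at mutual distance greater than $1/2$. Their parameter vectors in $[0,2\pi)^r$ are therefore more than $1/(2G)$ apart in the maximum norm, and

$$
(4\pi G+1)^r\ge2^{\Omega(nd)} .
$$

For $d=2$ that packing has $N$ elements, which gives the last assertion. ∎

## 5. End-to-end Analysis

The normal and exponential families have polynomial constraints. The other families tabulated in Ref. [1] (Pareto, Rayleigh, chi and chi-squared) also have a logarithmic constraint. On an equally spaced grid of positive points, all six take the form

$$
\psi(x)\propto(x+x_0)^\alpha e^{\lambda_1x+\lambda_2x^2},\qquad x_0>0. \tag{S10}
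$$

**Corollary 11 (Common statistical distributions).**

*(a) For $\alpha=0$, the state (S10) can be prepared exactly with $\tilde O(n)$ gates, $O(n)$ continuous rotations and depth $O(\log n)$.*

*(b) If $|\alpha|,|\lambda_1|,|\lambda_2|,x_0,1/x_0\le\Lambda$, it can be prepared within distance $\epsilon$ by a fixed circuit of $\tilde O(n+\log(\Lambda/\epsilon))$ Clifford+T gates and switches.*

*(c) For almost every $\alpha$, exact preparation of $\psi(x)\propto(x+1)^\alpha$ needs $\Omega(2^n/n^2)$ continuous rotations.*

*Proof.* **(a)** Apply Theorem 1(a) with $d=2$.

**(b)** The derivative of $\ln\psi$ changes sign at most twice, so Lemma 6 applies with $m=3$. Put the parameters and the logarithm of the normalization constant in the program. By (F2) and (F3), direct evaluation with $O(n+\log(\Lambda/\epsilon))$ bits gives $2^{E(x)}\gamma\psi(x)$ within a small constant multiple of $\epsilon$, at the stated cost. Step 3 and the error analysis of Sec. 3 then apply unchanged.

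**(c)** Take $f(x)=\ln(x+1)$, and let $h$ be the number of primes up to $N$. Padding with $x=0$ shows that $S_h$ contains the logarithm of the product of every subset of these primes. Hence $|S_h|\ge2^h$. Lemma 9 and Chebyshev's estimate $h=\Omega(N/n)$ give $G\ge h/\log(h+1)=\Omega(N/n^2)$. ∎

**Remark.** Part (c) shows that the restriction to polynomial constraints in Theorem 1 cannot be dropped. A single logarithmic constraint makes exact loading exponentially expensive, while approximate loading remains nearly linear.
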